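\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\mmd}{\operatorname{MMD}}

\begin{document}

\begin{center}
{\Large\bf Exact Minimax Risk for Nonparametric Detection of Geometric Structures over Networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Detection of an anomalous interval in a line network of $n$ nodes is studied when neither the typical distribution $p$ nor the anomalous distribution $q$ is known. Zou, Liang and Poor found the order of the smallest detectable length and left a gap for the largest. Here one scan test is shown to be consistent for every pair $p\ne q$ if the candidate intervals have length at least $(1+\eta)\log n/D(q\|p)$ and leave a growing number of nodes uncovered. Both conditions are sharp. The main result describes the transition itself. When $\log(dq/dp)$ ranges over a bounded, nondegenerate class obeying a mild covering condition, the minimax risk is determined up to $o(1)$. It is the Gaussian distribution function evaluated at a variational quantity, in which the cost of not knowing $q$ appears as a mutual information. The same test attains this risk without knowing $p$. It follows that an oracle who knows both distributions can be matched if and only if the metric entropy of the class is $o(\epsilon^{-2})$. For H\"older classes of smoothness $s<d/2$ in dimension $d$, the critical length exceeds $\log n/D(q\|p)$ by $\Theta((\log n)^{d/(2s+d)})$. The results are extended to ring and lattice networks.
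\end{abstract}

\section{Introduction}

We study the problem of deciding whether a network contains an anomalous cluster of nodes. Every node holds one sample. Samples inside the cluster follow a distribution $q$, and the remaining samples follow a distribution $p$. The detector knows the possible shapes of the cluster, but not its position, its size or either distribution. This is the situation of a sensor array that must report a local disturbance without a statistical model of its readings.

Zou, Liang and Poor \cite{ZLP} formulated this nonparametric problem and analyzed a scan of the maximum mean discrepancy (MMD). Their main theorem concerns a line of $n$ nodes, candidate intervals with lengths between $I_{\min}$ and $I_{\max}$, a kernel with values in $[0,K]$, and a threshold $t<\mmd^2[p,q]$. It gives consistency if
\begin{equation}\label{eq:old}
I_{\min}\ge \frac{16K^2(1+\eta)}{t^2}\log n,\qquad
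n-I_{\max}\ge \frac{16K^2(1+\eta)}{t^2}\log\cdots\log n,
\end{equation}
for some $\eta>0$ and any fixed number of logarithms. They also showed that consistency for all pairs requires $I_{\min}=\omega(\log n)$ and $n-I_{\max}\to\infty$. These order-level results leave open where detection becomes possible for a given pair, what the best risk is near that point, and how much is lost because the distributions are unknown. We address all three questions.

The symbols $O,\Omega,\Theta,o,\omega$ have their usual meanings, and logarithms are natural. We write $p(g)=\int g\,dp$, and $p^k$ for a product measure. Kullback--Leibler divergence, total variation distance and the standard normal distribution function are denoted by $D$, $\TV$ and $\Phi$.

\subsection{Main Contributions}

We first construct a test for which \eqref{eq:old} can be replaced by
\[
I_{\min}\ge \frac{1+\eta}{D(q\|p)}\log n,\qquad n-I_{\max}\to\infty .
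\]
No regularity of $p$ or $q$ is needed, and if $D(q\|p)=\infty$ then any positive multiple of $\log n$ suffices. The constant is optimal, and the gap in $I_{\max}$ is closed. We also show that no test can replace $\eta$ by a vanishing sequence for all pairs. A finer theory must therefore refer to a class of alternatives.

Our main result is such a theory. Let $k=I_{\min}=\Theta(\log n)$, and let $\log(dq/dp)$ range over a class of bounded functions. Under mild conditions, the minimax risk equals
\begin{equation}\label{eq:headline}
\Phi\left(\sup_\pi\frac{\log n+J_k(\pi)-k\,\mE_\pi D(q\|p)}{\sqrt{k}\;\mE_\pi\sqrt{\Var_q(\log dq/dp)}}\right)+o(1).
\end{equation}
Here $\pi$ is a prior on the alternatives, and $J_k(\pi)$ is the mutual information between $q\sim\pi$ and $k$ samples from $q$. The lower bound holds even for tests that know $p$, and our test attains it without knowing $p$. The formula remains exact when $J_k(\pi)$ is much larger than the width $\sqrt k$ of the transition. It yields a necessary and sufficient entropy condition for matching an oracle who knows $p$ and $q$, and a phase transition at H\"older smoothness $d/2$.

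The key step is a variance bound (Lemma~\ref{lem:var}). It shows that the log-likelihood lost by using a suitable mixture in place of the true distribution has fluctuations of order at most the square root of the capacity of the class.

\subsection{Related Work}

Scan tests are well understood in parametric models \cite{ADH,Wal,ACD}, including their exact asymptotics in Gaussian noise \cite{SA}. Arias-Castro, Castro, T\'anczos and Wang \cite{ACTW} allow an unknown null distribution. They show that a permutation scan is optimal to first order in one-parameter exponential families, for intervals of length $\omega(\log^3 n)$. The closest precedent for our first-order threshold is due to Jedynak and Karakos \cite{JK}. They found the transition governed by $D(q\|p)$ for one anomalous sequence among many independent discrete sequences with unknown laws. The constant $1/D(q\|p)$ is thus the expected one. Our first theorem attains it on general sample spaces and over the whole range of lengths.

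Several related problems also have first-order solutions. Kernel tests attain the optimal type II exponent at a fixed level \cite{ZCCY}, whereas a scan needs a level that is exponentially small in the window length. In sequential change detection with known $p$, optimal first-order delay is obtained by density estimation in \cite{LV} and through prediction regret in \cite{HLX}. Gaussian approximations for two known distributions go back to Strassen \cite{Str}. For source coding on a finite alphabet, Kosut and Sankar \cite{KS} show that universality changes only a logarithmic term. We know of no earlier formula like \eqref{eq:headline} for infinite-dimensional classes.

We use several existing ideas. Size-dependent scan thresholds appear in \cite{Wal}. Likelihood ratios conditioned on the unordered sample, and their optimization given that sample, are studied in \cite{Kon}. The interpretation of capacity as the price of universality comes from source coding \cite{MF}, and its relation to entropy is due to \cite{HO,YB}. Our least favorable mixture is a penalized information projection, in the manner of \cite{Csi,GHK}. Variances of information densities are bounded in \cite{PV} in order to study channel codes. Our variance bound combines the Efron--Stein inequality with posterior contraction, for which see \cite{GGV}, and uses an affinity argument of the type in \cite{BC}.

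\subsection{Organization of the Paper}

Section~\ref{sec:model} states the problem and two lemmas on mixtures. Section~\ref{sec:line} treats the line network, and Section~\ref{sec:gen} treats rings and lattices. Section~\ref{sec:num} compares constants, and Section~\ref{sec:con} concludes. Proofs are in the appendices.

\section{Problem Statement and Preliminaries}\label{sec:model}

\subsection{Problem Statement}

Nodes $1,\dots,n$ hold independent samples $Y_1,\dots,Y_n$ in a space $\cX$ with a countably generated $\sigma$-field, such as any separable metric space. For $1\le I_{\min}\le I_{\max}<n$, let $\cI_n$ be the set of intervals $I$ with $I_{\min}\le|I|\le I_{\max}$. Throughout, we write $k=I_{\min}$.

Under $H_0$, all samples have law $p$. Under $H_{1,I}$, the samples in $I$ have law $q\neq p$ and the others have law $p$. A test is a sequence of possibly randomized decision rules, one for each $n$. Let $\alpha_n(p)$ be its type I error probability and $\beta_n(p,q)$ its largest type II error probability over $I\in\cI_n$. As in \cite{ZLP}, the risk is
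\[
R_n(p,q)=\alpha_n(p)+\beta_n(p,q).
\]

\begin{definition}
A test is consistent for $(p,q)$ if $R_n(p,q)\to0$, and universally consistent if this holds for all $p\ne q$. It is valid if $\alpha_n(p)\to0$ for every $p$.
\end{definition}

\subsection{Preliminaries of Mixtures and Capacity}

For a bounded measurable function $f$, define
\[
dp_f=\frac{e^f}{p(e^f)}\,dp,\qquad D_f=D(p_f\|p),\qquad \sigma_f^2=\Var_{p_f}(f).
\]
Every $q$ with bounded $\log(dq/dp)$ has the form $p_f$. Fix a class $\cF$ of functions with $|f|\le B$, and put $A=e^{4B}$. A \emph{prior} is a finitely supported distribution $\pi$ on $\cF$. Its mixture, its mutual information, and the capacity of the class are
\[
Q_\pi=\sum_f\pi(f)p_f^k,\qquad J_k(\pi)=\sum_f\pi(f)D(p_f^k\|Q_\pi),\qquad C_k=\sup_\pi J_k(\pi).
\]
When $\inf_{f\in\cF}\sigma_f>0$, we define
\begin{equation}\label{eq:z}
z_n(p,\cF)=\sup_\pi\frac{\log n-D(Q_\pi\|p^k)}{\sqrt k\,\sum_f\pi(f)\sigma_f}.
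\end{equation}
This is the argument of $\Phi$ in \eqref{eq:headline}, because
\begin{equation}\label{eq:comp}
D(Q_\pi\|p^k)=k\sum_f\pi(f)D_f-J_k(\pi).
\end{equation}

Define the Hellinger distance by $h^2(f,g)=1-\int\sqrt{dp_f\,dp_g}$. The metric entropy $H(\epsilon)$ is the logarithm of the largest size of a subset of $\cF$ whose pairwise distances exceed $\epsilon$. The following bounds are essentially those of \cite{HO,YB}.

\begin{lemma}\label{lem:ent}
For every $\epsilon>0$,
\[
-\log\big(e^{-H(\epsilon)}+e^{-k\epsilon^2}\big)\le C_k\le H(\epsilon)+8Ak\epsilon^2 .
\]
\end{lemma}

The next lemma underlies both halves of \eqref{eq:headline}. Write
\[
\mu_f(\pi)=\mE_{p_f^k}\log\frac{dQ_\pi}{dp^k}=kD_f-D(p_f^k\|Q_\pi).
\]

\begin{lemma}\label{lem:var}
Let $k\ge2$, let $\pi$ be a prior, let $f\in\cF$, and put $\rho=D(p_f^k\|Q_\pi)$. Then
\begin{equation}\label{eq:var}
\Var_{p_f^k}\Big(\log\frac{dp_f^k}{dQ_\pi}\Big)\le 64A^2\big(\rho+6A(C_k+1)\big).
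\end{equation}
If $\sigma_f\ge\sigma_0>0$, then for a constant $c$ depending only on $B$ and $\sigma_0$,
\begin{equation}\label{eq:clt}
\sup_t\left|p_f^k\Big(\log\frac{dQ_\pi}{dp^k}\le t\Big)-\Phi\Big(\frac{t-\mu_f(\pi)}{\sqrt k\,\sigma_f}\Big)\right|\le c\Big(\frac{\rho+C_k+1}{k}\Big)^{1/3}.
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lem}.

\section{Line Network}\label{sec:line}

\subsection{Test and Performance}

Let $\hat p$ be the empirical distribution of all $n$ samples. For a bounded function $g$ and a set $S$ of nodes, put
\[
L_g(S)=\prod_{i\in S}\frac{e^{g(Y_i)}}{\hat p(e^g)} .
\]
The test averages these ratios over two families of functions.

The first family handles arbitrary alternatives. Fix a countable algebra that generates the $\sigma$-field of $\cX$, and let $g_1,g_2,\dots$ list the rational-valued simple functions over it.

The second family gives the exact risk on $\cF$. Fix finite nonempty sets $\cF_n\subset\cF$ with $\log|\cF_n|\le\sqrt n$. With $\hat p$ in place of $p$, let $\hat\pi^c$ maximize $J_k$ and let $\hat\pi^*$ maximize the ratio in \eqref{eq:z}, both over priors on $\cF_n$. If some $f\in\cF_n$ is constant on the sample, take $\hat\pi^*=\hat\pi^c$ instead. The maximizers are chosen as measurable functions of $\hat p$. Set $\hat\pi=(\hat\pi^c+\hat\pi^*)/2$.

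For $I\in\cI_n$, let $I^\circ=I$ if $|I|\le n/2$, and let $I^\circ$ be the complement of $I$ otherwise. Put $m_I=|I^\circ|$, and let $I'$ consist of the first $k$ nodes of $I$. Define
\[
\Lambda_I=\frac12\sum_{t\ge1}2^{-t}L_{g_t}(I^\circ)+\frac12\sum_{f\in\cF_n}\hat\pi(f)L_f(I').
\]
With $M_j$ denoting the number of candidates of size $j$, the test is
\begin{equation}\label{eq:test}
\max_{I\in\cI_n}\frac{\Lambda_I}{M_{|I|}\,m_I(m_I+1)}
\begin{cases}\ge1,&\text{decide }H_1,\\ <1,&\text{decide }H_0.\end{cases}
\end{equation}
Our first theorem holds for any choice of $\cF$ and $\cF_n$.

\begin{theorem}\label{thm:first}
For every $n$ and $p$, the test \eqref{eq:test} satisfies
\begin{equation}\label{eq:type1}
\alpha_n(p)\le\frac1{I_{\min}}+\frac1{n-I_{\max}} .
\end{equation}
It is consistent for every pair $p\ne q$ such that
\begin{equation}\label{eq:suff}
\limsup_{n\to\infty}\frac{\log n}{I_{\min}}<D(q\|p)\qquad\text{and}\qquad n-I_{\max}\to\infty .
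\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:first}.\end{proof}

In particular, the test is universally consistent if $I_{\min}=\omega(\log n)$ and $n-I_{\max}\to\infty$. The necessary conditions of \cite{ZLP} are therefore also sufficient.

For the exact risk we use the covering condition
\begin{equation}\label{eq:cover}
\sup_{f\in\cF}\min_{g\in\cF_n}p(|f-g|)=o(1/\log n).
\end{equation}
This condition is mild, since $\cF_n$ may have $e^{\sqrt n}$ elements. For example, suppose that the supremum-norm entropy of $\cF$ is polynomial in $1/\epsilon$, as for any H\"older ball on a cube. Taking $\cF_n$ to be a smallest $(\log n)^{-2}$-net, for large $n$, gives \eqref{eq:cover} for all $p$ at once. In general, \eqref{eq:cover} makes $\cF$ totally bounded in $L_1(p)$. Then $H(\epsilon)$ is finite for every $\epsilon>0$, and Lemma~\ref{lem:ent} gives $C_k=o(k)$.

\begin{theorem}\label{thm:upper}
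Suppose that $k=\Theta(\log n)$, that $n-I_{\max}\to\infty$, and that $p$ satisfies \eqref{eq:cover}. The test \eqref{eq:test} has the following properties.

(a) If $\inf_{f\in\cF}\sigma_f>0$, then
\[
\sup_{f\in\cF}R_n(p,p_f)\le\Phi\big(z_n(p,\cF)\big)+o(1).
\]

(b) For every $\sigma_0>0$, uniformly over $f\in\cF$ with $\sigma_f\ge\sigma_0$,
\[
R_n(p,p_f)\le\Phi\Big(\frac{\log n+C_k-kD_f}{\sqrt k\,\sigma_f}\Big)+o(1).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}. Given the unordered sample, a short anomalous interval is nearly an independent sample from $\hat p_f$. This allows us to apply Lemma~\ref{lem:var} with $\hat p$ as the typical distribution.\end{proof}

\subsection{Necessary Conditions}

We first show that \eqref{eq:suff} is sharp. Part (b) below is a version, for a given pair, of an observation in \cite{ZLP}.

\begin{theorem}\label{thm:nec}
(a) If $\liminf(\log n)/I_{\min}>D(q\|p)$, then $\liminf R_n(p,q)\ge1$ for every test, even one that knows $p$ and $q$.

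(b) If $p$ and $q$ are not mutually singular, a valid test can be consistent for $(p,q)$ only if $n-I_{\max}\to\infty$.

(c) Let $p$ be uniform on $[0,1]$, and suppose that $(\log n)/I_{\min}\to\log2$, however slowly. For every test there is a fixed $q$ with $D(q\|p)=\log2$ and $\limsup R_n(p,q)\ge1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The next theorem is the converse to Theorem~\ref{thm:upper}(a).

\begin{theorem}\label{thm:lower}
Suppose that $k=\Theta(\log n)$ and that $p$ satisfies \eqref{eq:cover}. Let $\cE_n\subset\cF$ be nonempty classes on which $\sigma_f\ge\sigma_0>0$. Every test, even one that knows $p$, satisfies
\[
\sup_{f\in\cE_n}R_n(p,p_f)\ge\Phi\big(z_n(p,\cE_n)\big)-o(1),
\]
where the remainder does not depend on the test.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Taking $\cE_n=\cF$ and using Theorem~\ref{thm:upper}(a) gives the main result.

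\begin{theorem}[Optimality]\label{thm:opt}
Suppose that $k=\Theta(\log n)$ and $n-I_{\max}\to\infty$. For every $p$ that satisfies \eqref{eq:cover} and $\inf_{f\in\cF}\sigma_f>0$,
\[
\inf_{\rm tests}\ \sup_{f\in\cF}R_n(p,p_f)=\Phi\big(z_n(p,\cF)\big)+o(1).
\]
The infimum includes tests that know $p$. The single test \eqref{eq:test} attains it up to $o(1)$ for every such $p$.
\end{theorem}

For $\cF=\{f\}$, the theorem shows that the best risk with both distributions known is, up to $o(1)$, the \emph{oracle risk}
\[
R_n^{\rm or}(f)=\Phi\Big(\frac{\log n-kD_f}{\sqrt k\,\sigma_f}\Big).
\]
If all members of $\cF$ share the values $D_f=D_0$ and $\sigma_f=\sigma$, the minimax risk is
\[
\Phi\Big(\frac{\log n+C_k-kD_0}{\sqrt k\,\sigma}\Big)+o(1).
\]
In that case, not knowing $q$ has the same effect as multiplying the network size by $e^{C_k}$, and not knowing $p$ has no further effect. The following corollary says exactly when the total cost is negligible.

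\begin{corollary}\label{cor:iff}
Let $p$ satisfy \eqref{eq:cover} and $\inf_{f\in\cF}\sigma_f>0$. The following are equivalent.

(i) $\epsilon^2H(\epsilon)\to0$ as $\epsilon\to0$.

(ii) Whenever $I_{\min}=\Theta(\log n)$ and $n-I_{\max}\to\infty$, some test satisfies $R_n(p,p_f)\le R_n^{\rm or}(f)+o(1)$ uniformly over $\cF$.

\noindent When they hold, \eqref{eq:test} is such a test.
\end{corollary}

For H\"older classes the cost can be expressed as an additional length.

\begin{corollary}\label{cor:holder}
Let $\cF$ be the ball of radius $B$ in the H\"older space $C^s([0,1]^d)$, with the nets described after \eqref{eq:cover}. Suppose that $k=\Theta(\log n)$ and $n-I_{\max}\to\infty$.

(a) If $s>d/2$, then for every $p$ and $\sigma_0>0$ the test \eqref{eq:test} has risk at most $R_n^{\rm or}(f)+o(1)$, uniformly over $f\in\cF$ with $\sigma_f\ge\sigma_0$.

\noindent Suppose further that $p$ has a density bounded away from zero and that $(\log n)/k\to D_*\in(0,\sup_{f\in\cF}D_f)$.

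(b) If $s=d/2$, there is $c>0$ such that every test has worst-case risk at least $1/2+c-o(1)$ over $\{f\in\cF:kD_f=\log n\}$. The oracle risk on this set is $1/2$.

(c) If $s<d/2$, put
\[
\cE_n(a)=\big\{f\in\cF:\ kD_f\ge\log n+a(\log n)^{d/(2s+d)}\big\}.
\]
There are constants $0<a_1<a_2$ such that every test has worst-case risk at least $1-o(1)$ over $\cE_n(a_1)$, while the test \eqref{eq:test} has worst-case risk $o(1)$ over $\cE_n(a_2)$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Generalization to Other Networks}\label{sec:gen}

The test \eqref{eq:test} is defined for any family of candidate sets once the nodes are ordered. Consider a network with $N$ nodes. Let the candidate sizes range from $k$ to $k_{\max}$, with $M_j$ candidates of size $j$.

\begin{proposition}\label{prop:gen}
Suppose that, for some constant $a$,
\begin{itemize}
\item[(G1)] $M_j\le Nj^a$ for all $j$;
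\item[(G2)] when $k=O(\log N)$, there are $\Omega(N/k^a)$ disjoint candidates of size $k$;
\item[(G3)] $N-k_{\max}=\omega(\log N)$.
\end{itemize}
Then Theorems~\ref{thm:first}--\ref{thm:opt} hold with $N,k,k_{\max}$ in place of $n,I_{\min},I_{\max}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

\subsection{Detecting Interval in Ring Networks}

A ring of $n$ nodes has $M_j=n$ and satisfies (G1) and (G2). Thus the exact risk formula holds when $n-I_{\max}=\omega(\log n)$. For universal consistency, \cite{ZLP} left a gap between this condition and the necessary condition $n-I_{\max}\to\infty$. We close the gap and find the constant for each pair.

\begin{theorem}[Optimality]\label{thm:ring}
On the ring, the test \eqref{eq:test} is consistent for $(p,q)$ if
\[
\limsup\frac{\log n}{I_{\min}}<D(q\|p)\qquad\text{and}\qquad\limsup\frac{\log n}{n-I_{\max}}<D(p\|q).
\]
If any valid test is consistent for $(p,q)$, both inequalities hold with $\le$ in place of $<$. Hence a universally consistent test exists if and only if $I_{\min}$ and $n-I_{\max}$ are both $\omega(\log n)$.
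\end{theorem}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

\subsection{Detecting Disk in Two-Dimensional Lattice Network}

Let the candidates be all disks within an $n\times n$ lattice that are centered at a node, have integer radius, and have size in a given range. The size determines the radius, so $M_j\le N=n^2$. A disk with $k$ nodes fits in a $k\times k$ square and so has at least $\lfloor n/k\rfloor^2$ disjoint translates. Every disk misses $\Omega(n^2)$ nodes. Proposition~\ref{prop:gen} applies. The critical size is $2\log n/D(q\|p)$, and \eqref{eq:headline} holds with $2\log n$ in place of $\log n$.

\subsection{Detecting Rectangle in Lattice Networks}

Fix $r\ge2$. Let the candidates be all axis-parallel rectangles in $\{1,\dots,n\}^r$ with size in a given range, excluding the whole lattice. There are at most $j^r$ shapes of size $j$, so $M_j\le Nj^r$. A rectangle of size $k$ has at least $\lfloor n/k\rfloor^r$ disjoint translates, and every candidate misses at least $n^{r-1}$ nodes. Proposition~\ref{prop:gen} again applies. The critical size is $r\log n/D(q\|p)$, and \eqref{eq:headline} holds with $r\log n$ in place of $\log n$.

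\section{Numerical Comparison}\label{sec:num}

We compare asymptotic constants in closed form; no simulation is involved. For a kernel with values in $[0,K]$, the Jordan decomposition of $p-q$ gives $\mmd^2[p,q]\le2K\TV^2(p,q)$. By Pinsker's inequality, $\mmd^2[p,q]\le K\min\{2,D(q\|p)\}$, and hence
\[
\frac{16K^2}{\mmd^4[p,q]}\ge\frac{8}{D(q\|p)} .
\]
Theorem~\ref{thm:first} therefore improves the constant in \eqref{eq:old} by a factor of at least $8$ for every pair and every such kernel.

The gain can be much larger. The first experiment of \cite{ZLP} uses $p=\mathcal N(0,1)$ and $q=\mathcal N(1,1)$. With the kernel $e^{-(x-y)^2/2}$, one has $\mmd^2[p,q]=2(1-e^{-1/6})/\sqrt3\approx0.177$. Condition \eqref{eq:old} then asks for about $509\log n$ nodes, whereas the sharp threshold is $2\log n$.

\section{Conclusion}\label{sec:con}

We have determined the sizes at which an anomalous structure becomes detectable for arbitrary unknown distributions. For classes of bounded log-likelihood ratios, we have also determined the minimax risk through the transition and characterized when an oracle can be matched. The exact risk for unbounded log-likelihood ratios remains open. So does the question of attaining it efficiently, since the priors in \eqref{eq:test} solve very large optimization problems.

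\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proofs of Lemmas \ref{lem:ent} and \ref{lem:var}}\label{app:lem}

Besides the Berry--Esseen theorem, the appendices use the following standard results \cite{BLM}.
\begin{itemize}
\item \emph{Donsker--Varadhan:} $D(a\|b)=\sup_g\{a(g)-\log b(e^g)\}$, over bounded measurable $g$.
\item \emph{Efron--Stein:} if $Z$ and $Z_i$ are functions of independent variables and $Z_i$ does not depend on the $i$th variable, then $\Var Z\le\sum_i\mE(Z-Z_i)^2$.
\item \emph{McDiarmid:} if changing any one of $n$ independent variables changes $Z$ by at most $c$, then $P(|Z-\mE Z|>t)\le2e^{-2t^2/(nc^2)}$.
\item \emph{Maximal inequality:} among $T$ averages, each of $n$ independent centered variables bounded by a constant, the largest absolute value has mean $O(\sqrt{\log(2T)/n})$.
\end{itemize}

We also record some elementary facts, with implied constants depending only on $B$. Put $\ell_f=\log(dp_f/dp)$. Then $|\ell_f|\le2B$ and $dp_f/dp_g\le A$, so
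\begin{equation}\label{eq:chi}
D(p_f\|p_g)\le\chi^2(p_f\|p_g)\le2(1+\sqrt A)^2h^2(f,g)\le8Ah^2(f,g).
\end{equation}
The exponential and the logarithm are Lipschitz on the relevant ranges, which gives
\begin{equation}\label{eq:lip}
\TV(p_f,p_g)+|D_f-D_g|+|\sigma_f^2-\sigma_g^2|=O\big(p(|f-g|)\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:equiv}
h^2(f,g)=\Omega\big(\Var_p(f-g)\big),\qquad D_f=\Theta(\sigma_f^2).
\end{equation}
The first relation follows from $2h^2(f,g)=p((e^{\ell_f/2}-e^{\ell_g/2})^2)$ and $p((\ell_f-\ell_g)^2)\ge\Var_p(f-g)$. The second follows by expanding the exponential in $D_f=\log p_f(e^{p_f(f)-f})$ to second order. Finally, for any distribution $Q$ on $\cX^k$,
\begin{equation}\label{eq:radius}
J_k(\pi)\le J_k(\pi)+D(Q_\pi\|Q)=\sum_f\pi(f)D(p_f^k\|Q).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
Let $G\subset\cF$ be finite with pairwise distances above $\epsilon$, and let $\pi$ be uniform on $G$. Put $W_f=dp_f^k/dp^k$, $W=\sum_f\pi(f)W_f$ and $U=\sum_f\pi(f)\sqrt{W_f}$. Draw $f\sim\pi$, and then a sample from $p_f^k$. Direct integration gives
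\[
\mE\frac{W}{U\sqrt{W_f}}=1,\qquad
\mE\frac{U}{\sqrt{W_f}}=\sum_{f,g}\pi(f)\pi(g)\big(1-h^2(f,g)\big)^k\le\frac1{|G|}+e^{-k\epsilon^2}.
\]
The product of the two ratios is $W/W_f$. Applying Jensen's inequality to each gives $J_k(\pi)\ge-\log(|G|^{-1}+e^{-k\epsilon^2})$, which proves the lower bound.

If $H(\epsilon)<\infty$, take $G$ of largest size. Every $f$ is then within $\epsilon$ of $G$, so \eqref{eq:chi} gives $D(p_f^k\|Q_\pi)\le H(\epsilon)+8Ak\epsilon^2$. The upper bound follows from \eqref{eq:radius}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Put $b=C_k+1$, $\epsilon^2=b/k$ and $m=k-1$. Lemma~\ref{lem:ent} gives $e^{-H(\epsilon)}\ge e^{-C_k}-e^{-b}\ge e^{-b}$. Hence $\cF$ has an $\epsilon$-net $G\subset\cF$ with $|G|\le e^b$.

\emph{Step 1: an estimator.} Let $X=(X_1,\dots,X_m)$ and $V_g=(dp_g^m/dp^m)(X)$. Let $\tilde g$ maximize $V_g$ over $G$. Fix $g\in\cF$, and choose $g_0\in G$ with $h(g,g_0)\le\epsilon$. Since $V_{\tilde g}\ge V_{g_0}$,
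\[
e^{mh^2(g,\tilde g)/2}\le\Big(\sum_{g'\in G}e^{mh^2(g,g')}\sqrt{V_{g'}/V_g}\Big)^{1/2}\big(V_g/V_{g_0}\big)^{1/4}.
\]
Under $p_g^m$, each summand has mean $e^{mh^2(g,g')}(1-h^2(g,g'))^m\le1$. Also, by \eqref{eq:chi}, $V_g/V_{g_0}$ has mean $(1+\chi^2(p_g\|p_{g_0}))^m\le e^{8Ab}$. The Cauchy--Schwarz and Jensen inequalities yield
\begin{equation}\label{eq:mle}
\mE_{p_g^m}\,e^{mh^2(g,\tilde g)/2}\le e^{b/2+2Ab}\le e^{3Ab}\qquad\text{for all }g\in\cF.
\end{equation}

\emph{Step 2: the posterior.} Let $P$ be the law of $(g,X)$ when $g\sim\pi$ and $X\sim p_g^m$, and let $\pi(\cdot|X)$ be the corresponding posterior. Let $P'$ be the law of $(g,X)$ when $X\sim p_f^m$ and $g\sim\pi(\cdot|X)$. The two laws have the same conditional distribution of $g$ given $X$, so
\[
D(P'\|P)=D\Big(p_f^m\Big\|\sum_g\pi(g)p_g^m\Big)\le\rho
\]
by data processing. The Donsker--Varadhan formula and \eqref{eq:mle} give $\frac m2\mE_{P'}h^2(g,\tilde g)\le\rho+3Ab$. Jensen's inequality and \eqref{eq:mle}, applied at $f$, give $\frac m2\mE_{P'}h^2(f,\tilde g)\le3Ab$. By the triangle inequality,
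\begin{equation}\label{eq:post}
\mE_{P'}h^2(f,g)\le\frac4m(\rho+6Ab).
\end{equation}

\emph{Step 3: the variance.} Let $X_1,\dots,X_k$ be independent with law $p_f$, and let $Z=\log(dp_f^k/dQ_\pi)(X_1,\dots,X_k)$. Let $Z_i$ be the same statistic for the $m$ samples other than $X_i$. By Bayes' rule,
\[
Z-Z_k=-\log\xi,\qquad \xi=\sum_g\pi(g|X)\frac{dp_g}{dp_f}(X_k)\ge\frac1A .
\]
We have $\log^2\xi\le(\xi-1)^2/\xi\le A(\xi-1)^2$. The Efron--Stein inequality, symmetry, convexity and \eqref{eq:chi} now give
\[
\Var Z\le kA\,\mE(\xi-1)^2\le kA\,\mE_{P'}\chi^2(p_g\|p_f)\le8kA^2\,\mE_{P'}h^2(f,g).
\]
Together with \eqref{eq:post} and $k/m\le2$, this proves \eqref{eq:var}.

\emph{Step 4: Gaussian approximation.} Write
\[
\log\frac{dQ_\pi}{dp^k}-\mu_f(\pi)=\sum_{i=1}^k\big(\ell_f(X_i)-D_f\big)-(Z-\mE Z).
\]
The sum has Berry--Esseen error $O(k^{-1/2})$. Put $\delta=((\rho+b)/k)^{1/3}$, and note that $\delta\ge k^{-1/2}$. By \eqref{eq:var} and Chebyshev's inequality, $|Z-\mE Z|>\delta\sqrt k$ with probability $O(\delta)$. Shifting $t$ by $\delta\sqrt k$ changes the normal probability in \eqref{eq:clt} by $O(\delta)$. This proves \eqref{eq:clt}.
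\end{proof}

We will also need the optimality conditions for the two priors used by the test.

\begin{lemma}\label{lem:kkt}
Let $\cE\subset\cF$ be finite. If $\pi^c$ maximizes $J_k$ over priors on $\cE$, then $D(p_f^k\|Q_{\pi^c})\le J_k(\pi^c)$ for all $f\in\cE$. If $\sigma_f>0$ on $\cE$ and $\pi^*$ attains $z=z_n(p,\cE)$, then
\[
\mu_f(\pi^*)\ge\log n-z\sqrt k\,\sigma_f\qquad\text{for all }f\in\cE,
\]
with equality whenever $\pi^*(f)>0$.
\end{lemma}
\begin{proof}
All densities are bounded above and away from zero. Thus $F(\pi)=D(Q_\pi\|p^k)=\sum_f\pi(f)\mu_f(\pi)$ is smooth on the simplex, and the maximizers exist. The derivative of $F$ in the direction $\delta_f-\pi$ is $\mu_f(\pi)-F(\pi)$. By \eqref{eq:comp}, the derivative of $J_k$ in that direction is $D(p_f^k\|Q_\pi)-J_k(\pi)$. It is nonpositive at $\pi^c$, which proves the first claim.

By the definition of $z$, the prior $\pi^*$ minimizes $F(\pi)+z\sqrt k\sum_f\pi(f)\sigma_f$, and the minimum is $\log n$. The directional derivatives at $\pi^*$ are $\mu_f(\pi^*)+z\sqrt k\,\sigma_f-\log n$. They are nonnegative and their $\pi^*$-average is zero, which proves the second claim.
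\end{proof}

\section{Proof of Theorem \ref{thm:first}}\label{app:first}

Condition on the unordered sample, which determines $\hat p$ and $\hat\pi$. Under $H_0$, all orderings are equally likely. The conditional mean of $\prod_{i\in S}e^{g(Y_i)}$ is therefore the average of this product over all sets of size $|S|$. Maclaurin's inequality states that this average is at most $\hat p(e^g)^{|S|}$. Hence $\mE\Lambda_I\le1$. With $m_j=\min\{j,n-j\}$, Markov's inequality and a union bound give
\[
\alpha_n(p)\le\sum_{j=I_{\min}}^{I_{\max}}\frac1{m_j(m_j+1)}\le\frac1{I_{\min}}+\frac1{n-I_{\max}} .
\]
This proves \eqref{eq:type1}, and the bound vanishes under \eqref{eq:suff}. For the type II error, apply the next lemma with $q_n=q$ and with $I_n$ a candidate of largest error probability.

\begin{lemma}\label{lem:long}
Along any sequence of values of $n$, let $q_n\to q\ne p$ in total variation. Let $I_n\in\cI_n$ satisfy $n-|I_n|\to\infty$ and $\limsup(\log n)/|I_n|<D(q\|p)$. Under $H_{1,I_n}$ with anomalous law $q_n$, the test \eqref{eq:test} decides $H_1$ with probability tending to one.
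\end{lemma}
\begin{proof}
Write $I=I_n$ and $m=m_I$, so that $m\to\infty$. Passing to subsequences, we may assume that $m/n\to\lambda\in[0,1/2]$ and that either $I^\circ=I$ always or $I^\circ\ne I$ always. Put $(a,b)=(q,p)$ in the first case and $(a,b)=(p,q)$ in the second. Let $\nu=\lambda a+(1-\lambda)b$. Since $\nu\ne a$, we have $D(a\|\nu)>0$. For each fixed $t$, Chebyshev's inequality gives
\[
m^{-1}\log L_{g_t}(I^\circ)\to a(g_t)-\log\nu(e^{g_t})\qquad\text{in probability}.
\]
Every bounded measurable function is an $L_1(p+q)$ limit of a uniformly bounded sequence of the $g_t$. By the Donsker--Varadhan formula, the supremum of the limits above is $D(a\|\nu)$. Thus, for every $c<D(a\|\nu)$, we have $\log\Lambda_I\ge cm$ with probability tending to one.

It remains to check that
\begin{equation}\label{eq:geom}
\limsup m^{-1}\log M_{|I|}<D(a\|\nu).
\end{equation}
If $I^\circ\ne I$, then $M_{|I|}=m+1$ and the left side is zero. If $I^\circ=I$, we use $M_{|I|}\le n$. The left side is then zero when $\lambda>0$. When $\lambda=0$, we have $\nu=p$, and \eqref{eq:geom} follows from the hypothesis.
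\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The type I error vanishes by \eqref{eq:type1}. In part (a), put $\sigma_0=\inf_f\sigma_f$. It suffices to bound the type II error along arbitrary sequences $I=I_n\in\cI_n$ and $f=f_n\in\cF$ with $\sigma_f\ge\sigma_0$. Passing to subsequences, we may assume that either $|I|/\log n\to\infty$ or $|I|=O(k)$.

In the first case, total boundedness lets us assume that $f_n$ converges in $L_1(p)$. By \eqref{eq:lip} and $\sigma_{f_n}\ge\sigma_0$, the laws $p_{f_n}$ converge in total variation to some $q\ne p$. Lemma~\ref{lem:long} then shows that the error vanishes.

Assume from now on that $|I|=O(k)$, and replace $f$ by its nearest element of $\cF_n$ in $L_1(p)$. By \eqref{eq:cover} and \eqref{eq:lip}, this changes the law of the data by $o(1)$ in total variation. It changes $kD_f$ by $o(1)$ and $\sigma_f$ by a factor $1+o(1)$, so it changes the bound in (b) by $o(1)$. We may therefore assume that $f\in\cF_n$ and $\sigma_f\ge\sigma_0/2$.

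A hat denotes a quantity computed with $(\hat p,\cF_n)$ in place of $(p,\cF)$. Let $\pi^c$ and, in part (a), $\pi^*$ be the priors of Lemma~\ref{lem:kkt} for $p$ and $\cF_n$. These two priors are not random.

\emph{Step 1: the conditional law.} Suppose that the nodes in a set $S$ of size $j$ have law $p_g$, with $g\in\cF$, and that the others have law $p$. The joint density with respect to $p^n$ is proportional to $\prod_{i\in S}e^{g(y_i)}$. Given the unordered sample $x_1,\dots,x_n$, the vector $Y_S$ is thus distributed as $(x_{t_1},\dots,x_{t_j})$, where the indices are drawn independently with probabilities proportional to $e^{g(x_t)}$ and are conditioned to be distinct. Each index has probability at most $e^{2B}/n$. Hence the conditional law of $Y_S$ is within $e^{2B}j^2/n$ of $\hat p_g^{\,j}$ in total variation.

\emph{Step 2: replacing $p$ by $\hat p$.} Fix $g\in\cF_n$ and a nonrandom prior $\pi$ on $\cF_n$. Then $\hat\mu_g(\pi)=\hat p_g^{\,k}(\hat u)$, where
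\[
\hat u(x_1,\dots,x_k)=\log\sum_{g'}\pi(g')\prod_{i=1}^k\frac{e^{g'(x_i)}}{\hat p(e^{g'})},\qquad|\hat u|\le2Bk .
\]
Let $u$ be the same function with $p$ in place of $\hat p$. Changing one sample changes $\hat u$ by $O(k/n)$ in supremum norm and $\hat p_g^{\,k}$ by $O(k/n)$ in total variation. It therefore changes $\hat\mu_g(\pi)$ by $O(k^2/n)$.

In particular, changing the laws of $O(k)$ samples changes $\mE\hat\mu_g(\pi)$ by $O(k^3/n)$. We may thus evaluate this mean as if $Y_1,\dots,Y_k$ had law $p_g$ and the other samples had law $p$. Under that law, Step 1 gives
\[
\mE\hat\mu_g(\pi)=\mE\,\hat u(Y_1,\dots,Y_k)+O(k^3/n),
\]
while $\mE\,u(Y_1,\dots,Y_k)=\mu_g(\pi)$. The maximal inequality and $\log|\cF_n|\le\sqrt n$ give
\[
\mE\|\hat u-u\|_\infty\le k\,\mE\max_{g'\in\cF_n}\Big|\log\frac{\hat p(e^{g'})}{p(e^{g'})}\Big|=O(kn^{-1/4}+k^2/n).
\]
Consequently $\mE\hat\mu_g(\pi)=\mu_g(\pi)+o(1)$ under the true law, uniformly in $g$ and $\pi$. McDiarmid's inequality yields
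\[
P\big(|\hat\mu_g(\pi)-\mu_g(\pi)|>1\big)\le2e^{-\Omega(n/k^4)} .
\]
Next, $\sigma_g^2$ is a Lipschitz function of $p(e^g)$, $p(ge^g)$ and $p(g^2e^g)$. The maximal inequality therefore gives $\mE\max_g|\hat\sigma_g^2-\sigma_g^2|=O(n^{-1/4})$. By a union bound and Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
|\hat\mu_g(\pi)-\mu_g(\pi)|\le1,\quad|\hat\sigma_g-\sigma_g|\le1/k\qquad\text{for all }g\in\cF_n,\ \pi\in\{\delta_g,\pi^c,\pi^*\},
\end{equation}
where $\pi^*$ is omitted in part (b). This event depends only on the unordered sample. We now condition on an unordered sample for which it holds.

\emph{Step 3: the conditional error.} Since $\mu_g(\delta_g)=kD_g$, it follows from \eqref{eq:radius}, \eqref{eq:good} and Lemma~\ref{lem:kkt} that
\[
\hat C_k\le\max_{g\in\cF_n}\{\hat\mu_g(\delta_g)-\hat\mu_g(\pi^c)\}\le C_k+2 .
\]
Because $\hat\pi\ge\hat\pi^c/2$, Lemma~\ref{lem:kkt} applied to $\hat p$ gives
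\begin{equation}\label{eq:rhohat}
D(\hat p_f^{\,k}\|\hat Q_{\hat\pi})\le\hat C_k+\log2\le C_k+3=o(k).
\end{equation}
The second sum in $\Lambda_I$ equals $(d\hat Q_{\hat\pi}/d\hat p^{\,k})(Y_{I'})$. The test decides $H_1$ whenever the logarithm of this sum is at least
\begin{equation}\label{eq:tau}
\log\big(2M_{|I|}\,m_I(m_I+1)\big)\le\log n+O(\log k).
\end{equation}
By Step 1, the conditional law of $Y_{I'}$ is within $o(1)$ of $\hat p_f^{\,k}$. Apply \eqref{eq:clt} to $\hat p$, $\cF_n$ and $\hat\pi$. Its error term vanishes by \eqref{eq:rhohat}, and $\log k=o(\sqrt k)$. The conditional type II error is therefore at most
\begin{equation}\label{eq:cond}
\Phi\Big(\frac{\log n-\hat\mu_f(\hat\pi)}{\sqrt k\,\hat\sigma_f}\Big)+o(1),
\end{equation}
uniformly over the event \eqref{eq:good}.

\emph{Step 4: conclusion.} By \eqref{eq:good} and \eqref{eq:rhohat}, we have $\hat\mu_f(\hat\pi)\ge kD_f-C_k-4$ and $\hat\sigma_f/\sigma_f\to1$. Substituting in \eqref{eq:cond} proves (b).

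For (a), let $z=z_n(p,\cF_n)$ and $\hat z=z_n(\hat p,\cF_n)$. Note that $z\le z_n(p,\cF)$ and $|z|=O(\sqrt k)$. For every prior $\pi$ on $\cF_n$, Lemma~\ref{lem:kkt} and \eqref{eq:good} give
\[
D(\hat Q_\pi\|\hat p^{\,k})=D(\hat Q_\pi\|\hat Q_{\pi^*})+\sum_g\pi(g)\hat\mu_g(\pi^*)\ge\log n-z\sqrt k\sum_g\pi(g)\hat\sigma_g-O(1).
\]
Since $\hat\sigma_g\ge\sigma_0-1/k$, it follows that $\hat z\le z+O(k^{-1/2})$. Finally, $\hat\pi\ge\hat\pi^*/2$, so Lemma~\ref{lem:kkt} applied to $\hat p$ gives
\[
\hat\mu_f(\hat\pi)\ge\log n-\hat z\sqrt k\,\hat\sigma_f-\log2 .
\]
Thus \eqref{eq:cond} is at most $\Phi(z)+o(1)$, which proves (a).\qed

\section{Proofs of Theorems \ref{thm:nec} and \ref{thm:lower}}\label{app:lower}

We begin with a standard truncated second moment bound.

\begin{lemma}\label{lem:second}
Suppose that there are $M$ disjoint candidates of size $k$. Let $Q$ be a finite mixture of laws $q^k$ with $q\ll p$, and put $W=dQ/dp^k$. For every test and every $u>0$, some component $q$ satisfies
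\[
R_n(p,q)\ge Q(W\le u)-\sqrt{u/M}.
\]
\end{lemma}
\begin{proof}
Let $S_1,\dots,S_M$ be the candidates, and let $\psi\in[0,1]$ be the probability of deciding $H_1$ given the data. Put
\[
V=\frac1M\sum_{t=1}^MW(Y_{S_t})\,\mathbf 1\{W(Y_{S_t})\le u\}.
\]
Under $H_0$, the mean of $V$ is $v=Q(W\le u)\le1$, and its variance is at most $u/M$. Averaged over the $M$ locations and the components of $Q$, the sum of the two error probabilities is at least
\[
\mE_{H_0}[\psi+(1-\psi)V]\ge\mE_{H_0}\min\{1,V\}\ge v-\mE_{H_0}|V-v|\ge v-\sqrt{u/M}.\qedhere
\]
\end{proof}

In each application we have $k=O(\log n)$, and we take $M=\lfloor n/k\rfloor$ and $u=M/\log n$. Then
\begin{equation}\label{eq:u}
u/M\to0,\qquad\log u=\log n-O(\log\log n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
(a) Here $0<D(q\|p)<\infty$, and there is $\eta>0$ such that $k\le k_n:=\lfloor(1-\eta)\log n/D(q\|p)\rfloor$ for large $n$. Let $T_j$ be the log-likelihood ratio of $j$ independent samples from $q$. The strong law gives $k_n^{-1}\max_{j\le k_n}T_j\to D(q\|p)$ almost surely. Hence $P(T_k\le\log u)\to1$, and Lemma~\ref{lem:second} with $Q=q^k$ proves the claim. The argument applies equally along a subsequence.

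(b) Suppose that $n-I_{\max}$ equals a constant $m$ along a subsequence. Compare an alternative of length $I_{\max}$ with the null hypothesis whose typical law is $q$. Their total variation distance is $\TV(p^m,q^m)<1$. Thus $\alpha_n(q)+\beta_n(p,q)\ge1-\TV(p^m,q^m)>0$, and the test cannot be both valid and consistent.

(c) The Borel sets $E\subset[0,1]$ with $p(E)=1/2$, taken modulo null sets, form a complete metric space under $p(E\triangle E')$. Let $q_E$ be uniform on $E$, so that $D(q_E\|p)=\log2$. For each $n$, the risk $R_n(p,q_E)$ is continuous in $E$. The sets
\[
U_t=\{E:\ R_n(p,q_E)>1-1/t\text{ for some }n\ge t\},\qquad t=1,2,\dots,
\]
are therefore open. By Baire's theorem, it suffices to show that each is dense.

Fix $E$ and $\delta\in(0,1/2)$, and choose $T$ with $p(T\cap E)=p(T\setminus E)=\delta$. Divide $T$ into $n$ pairs of cells, all of equal measure. Form $E'$ by adding to $E\setminus T$ one cell from each pair, chosen uniformly and independently. Then $p(E')=1/2$ and $p(E\triangle E')\le2\delta$.

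Let $\bar q$ have density $2$ on $E\setminus T$, density $1$ on $T$, and density $0$ elsewhere. The laws $\mE\,q_{E'}^k$ and $\bar q^{\,k}$ have the same density wherever no two sample points lie in the same pair of cells. Their total variation distance is thus at most $k^2/n$, so
\[
\mE R_n(p,q_{E'})\ge R_n(p,\bar q)-k^2/n .
\]
Since $D(\bar q\|p)=(1-2\delta)\log2$, part (a) shows that the right side is at least $1-o(1)$. For large $n$, some realization of $E'$ therefore lies in $U_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cE\subset\cE_n$ be finite, and let $\pi^*$ attain $z=z_n(p,\cE)$. By Lemma~\ref{lem:kkt} and \eqref{eq:u}, every $f$ in the support of $\pi^*$ satisfies
\[
\frac{\log u-\mu_f(\pi^*)}{\sqrt k\,\sigma_f}=z-O\Big(\frac{\log k}{\sqrt k}\Big).
\]
The $\pi^*$-average of $D(p_f^k\|Q_{\pi^*})$ is $J_k(\pi^*)\le C_k$. Averaging \eqref{eq:clt} and using the concavity of the cube root, we obtain
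\[
Q_{\pi^*}\Big(\frac{dQ_{\pi^*}}{dp^k}\le u\Big)\ge\Phi(z)-O\Big(\frac{\log k}{\sqrt k}\Big)-c\Big(\frac{2C_k+1}k\Big)^{1/3}.
\]
The error terms do not depend on $\cE$, and they vanish because $C_k=o(k)$. Apply Lemma~\ref{lem:second} and take the supremum over $\cE$.
\end{proof}

\section{Proofs of Corollaries \ref{cor:iff} and \ref{cor:holder}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
We first show that (i) is equivalent to $C_k=o(\sqrt k)$. Under (i), Lemma~\ref{lem:ent} with $\epsilon=\delta k^{-1/4}$ gives $\limsup C_k/\sqrt k\le8A\delta^2$ for every $\delta>0$. Conversely, the lower bound in that lemma with $k=\lceil\epsilon^{-4}\rceil$ gives
\[
\min\{\epsilon^2H(\epsilon),1\}\le\epsilon^2(C_k+\log2),
\]
and the right side vanishes if $C_k=o(\sqrt k)$. Theorem~\ref{thm:upper}(b) now shows that (i) implies (ii), with the test \eqref{eq:test}.

If (i) fails, there is $c>0$ such that $C_k\ge2c\sqrt k$ for infinitely many $k$. Partition $\cF$ according to the value of $\lfloor kD_f\rfloor$, which gives at most $2Bk+1$ parts. By the chain rule for mutual information, some part $\cE$ has capacity at least $C_k-\log(2Bk+1)$. This exceeds $c\sqrt k$ for large such $k$.

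Let $t_k$ be the value of $\lfloor kD_f\rfloor$ on $\cE$, and put $n=\lceil e^{t_k}\rceil$. By \eqref{eq:equiv}, $k=\Theta(\log n)$. Thin the sequence so that these values of $n$ are distinct. Set $I_{\min}=I_{\max}=k$ for them, and $I_{\min}=I_{\max}=\lceil\log n\rceil$ for all other $n$. On $\cE$ we have $kD_f=\log n+O(1)$, so the oracle risk is uniformly $1/2+o(1)$. However, \eqref{eq:comp} and $\sigma_f\le B$ give $z_n(p,\cE)\ge c/B-o(1)$. Theorem~\ref{thm:lower} shows that (ii) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
We use two classical facts about a ball of fixed positive radius, centered at zero, in $C^s([0,1]^d)$ \cite{KT,YB}. Its supremum-norm entropy is $O(\epsilon^{-d/s})$. For small $\epsilon$, it contains $\exp(\Omega(\epsilon^{-d/s}))$ functions of integral zero that are pairwise $\epsilon$-separated in $L_2$ of Lebesgue measure.

Put $\gamma=d/(2s+d)$ and $\epsilon=k^{-s/(2s+d)}$. Since $\|\ell_f-\ell_g\|_\infty\le2\|f-g\|_\infty$, we have $h(f,g)=O(\|f-g\|_\infty)$. Lemma~\ref{lem:ent} then gives $C_k=O(k^\gamma)$ for every $p$. Part (a) follows from Theorem~\ref{thm:upper}(b). So does the upper bound in (c) for large $a_2$, because $\gamma>1/2$ there, and $\sigma_f$ is bounded below on $\cE_n(a_2)$ by \eqref{eq:equiv}.

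For the lower bounds, let $d_n\to D_*$ and consider the level set $\cE=\{f\in\cF:D_f=d_n\}$. Choose $f_0$ of H\"older norm less than $B$ with $D_{f_0}>D_*$. By \eqref{eq:lip}, there is $\delta>0$ such that every $g$ of H\"older norm at most $\delta$ satisfies
\[
D_g<D_*-\delta,\qquad D_{f_0+g}>D_*+\delta,\qquad tf_0+g\in\cF\ \text{ for }0\le t\le1 .
\]
For large $n$, continuity gives $t_g\in[0,1]$ with $t_gf_0+g\in\cE$.

Let $g$ range over an $\epsilon$-separated family of the kind described above, in the ball of radius $\delta$. For a fraction $\Omega(\epsilon)$ of this family, the numbers $t_g$ lie in one interval of length $\epsilon/(2B)$. Any two of the corresponding functions $t_gf_0+g$ differ by a function whose standard deviation under Lebesgue measure is at least $\epsilon/2$. Since the density of $p$ is bounded below, \eqref{eq:equiv} shows that their Hellinger distance is $\Omega(\epsilon)$. By Lemma~\ref{lem:ent}, the capacity of $\cE$ is at least $a_0(\log n)^\gamma$ for large $n$, where $a_0>0$ does not depend on the sequence $d_n$.

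For (b), take $kd_n=\log n$. Since $\gamma=1/2$, \eqref{eq:comp} shows that $z_n(p,\cE)$ is bounded below by a positive constant. For (c), take $a_1=a_0/2$ and $kd_n=\log n+a_1(\log n)^\gamma$. Then $\cE\subset\cE_n(a_1)$ and
\[
z_n(p,\cE)\ge\frac{a_1(\log n)^\gamma}{B\sqrt k}\to\infty .
\]
Theorem~\ref{thm:lower} completes both cases.
\end{proof}

\section{Proofs for Other Networks}\label{app:gen}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Appendices~\ref{app:first}--\ref{app:lower} use the geometry of the line only in \eqref{eq:geom}, \eqref{eq:tau} and \eqref{eq:u}.

Consider \eqref{eq:geom}. If $I^\circ=I$, then (G1) gives $\log M_{|I|}\le\log N+a\log m$, and the earlier argument applies. If $I^\circ\ne I$, then (G1) and (G3) give $\log M_{|I|}\le(a+1)\log N=o(m)$. Next, \eqref{eq:tau} holds with $N$ in place of $n$ by (G1). Finally, (G2) supplies $M=\Omega(N/k^a)$ disjoint candidates, so $u=M/\log N$ satisfies \eqref{eq:u} with $N$ in place of $n$.
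\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
The bound \eqref{eq:type1} is unchanged, so sufficiency reduces to \eqref{eq:geom} with $M_{|I|}=n$. If $\lambda>0$, its left side is zero. If $\lambda=0$, it follows from the first assumed inequality when $I^\circ=I$, and from the second when $I^\circ\ne I$.

For necessity, the proof of Theorem~\ref{thm:nec}(a), applied along a subsequence, gives the condition on $I_{\min}$. On a ring, the complements of the longest candidates are exactly the intervals of length $n-I_{\max}$. These alternatives can thus be regarded as having typical law $q$ and anomalous law $p$. If $\limsup(\log n)/(n-I_{\max})>D(p\|q)$, the same proof with $p$ and $q$ exchanged gives
\[
\limsup\,\{\alpha_n(q)+\beta_n(p,q)\}\ge1 .
\]
This is impossible for a valid test that is consistent for $(p,q)$. The final assertion follows because the divergence between distinct distributions is positive and can be arbitrarily small.
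\end{proof}

\end{document}
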